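\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{How many constraints can a strong second-order sequential optimality condition release?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Strong second-order sequential optimality conditions for nonlinear programming test the Hessian of the Lagrangian on a cone or subspace. An active inequality whose approximate multiplier is zero is released from the equations defining that set. We study the release of weakly active inequalities, that is, those whose multipliers tend to zero along every approximate KKT sequence. At a local minimizer, any one of them can be released without a constraint qualification. Any two can be released together, in the cone form, under a local error bound, and hence under the Mangasarian--Fromovitz condition. Both numbers are sharp. For every $\ell\ge2$ we construct a $C^\infty$ problem with $\ell$ weakly active constraints at a local minimizer, no two of which can be released along a common sequence. We also construct a problem with a quadratic objective, convex quadratic constraints, a Slater point and quadratic growth, whose three weakly active constraints cannot be released together. For every $\ell\ge4$, a problem of the same kind has $\ell$ weakly active constraints of which no four can.
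\end{abstract}

\section{Introduction}

Iterative methods for nonlinear programming stop when a point and a vector of multipliers pass some test approximately. Sequential optimality conditions describe the limits of such points. Li, Yamakawa, Fukuda and Yamashita~\cite{LYFY} judge these conditions by two criteria. A condition should be \emph{genuine}, holding at every local minimizer with no constraint qualification (CQ). It should also be \emph{tight}, accepting few other points. We show where the two criteria come into conflict for conditions of the strong second-order type.

The basic first-order condition is the approximate KKT (AKKT) condition~\cite{AHM}. Its second-order version AKKT2~\cite{AHRS,Haeser} tests the Hessian of the Lagrangian at the iterate $x^k$ along directions $d$ that satisfy, in particular, $\nabla g_i(x^k)^\top d=0$ for every inequality $g_i\le0$ active at the limit. Fischer, Haeser and Silveira~\cite{FHS} relaxed this equation to $\nabla g_i(x^k)^\top d\le0$ whenever the approximate multiplier $\omega_i^k$ is zero. They proved that the resulting condition, $\tilde C$-SAKKT2, is necessary under a constant rank assumption. The condition $\tilde S$-SAKKT2 of~\cite{LYFY} deletes the equation altogether when $\omega_i^k=0$, and it is necessary with no assumption.

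The gain in both conditions comes from multipliers that are exactly zero, yet neither definition requires any multiplier to be zero. In fact, an elementary perturbation shows that all three second-order conditions hold at the same points (Proposition~\ref{prop:equiv}). To exclude more points in this way, one must insist that certain multipliers vanish. The natural candidates are those of the \emph{weakly active} constraints, which tend to zero along every AKKT sequence anyway. We call a set $J$ of such constraints \emph{releasable} if some $\tilde C$-SAKKT2 sequence has $\omega^k_i=0$ for all $i\in J$ and all $k$.

Our contribution is summarized in Table~\ref{tab}, where MFCQ denotes the Mangasarian--Fromovitz CQ.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Assumption & $|J|=1$ & $|J|=2$ & $|J|\ge3$\\
\midrule
none & yes (Thm.~\ref{thm:one}) & no (Thm.~\ref{thm:noCQ}) & no\\
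error bound, or MFCQ & yes & yes (Thm.~\ref{thm:two}) & no (Thm.~\ref{thm:Slater})\\
\bottomrule
\end{tabular}
\caption{Must a given set $J$ of weakly active constraints at a local minimizer be releasable?}
\label{tab}
\end{table}

The first column gives a genuine condition that is strictly tighter than $\tilde S$-SAKKT2. The negative entries are our main results. They cover every AKKT sequence, and therefore every algorithm that generates one. Being free to choose $J$ among many constraints helps little: with arbitrarily many weakly active constraints, there may be no releasable pair, and under MFCQ no releasable set of size four. It also follows that $\tilde C$-SAKKT2 ceases to be necessary, even under Slater's condition, if ``$\omega_i^k=0$'' is replaced by ``$\omega_i^k\to0$'' in its definition (Corollary~\ref{cor:limit}).

The earlier negative results that we know are of two other kinds. Gould and Toint~\cite{GT} showed that a barrier method can converge to a point that violates the strong second-order condition; see also~\cite{Haeser}. Such results concern particular methods, as does the sequential condition in~\cite{AHPSS}. Examples of Arutyunov and Anitescu~\cite{Anitescu} show that, under MFCQ, no single multiplier need satisfy a second-order condition at the minimizer itself; see~\cite[Example~3.1]{BHRV}. A sequence escapes those examples by moving to nearby points where the gradients have higher rank and the test set is smaller. Our constructions must defeat every such move.

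On the positive side, Baccari and Trad~\cite{BT} obtained a single multiplier for any subcone of the critical cone that is the sum of a subspace and a ray, assuming MFCQ and that the multipliers form a segment. Theorem~\ref{thm:one} has a similar form but is sequential and needs neither assumption. Recent pointwise results under rank assumptions can be found in~\cite{AHdRS}.

Section~2 recalls the known conditions. Section~3 proves the positive entries of Table~\ref{tab}, and Section~4 proves the negative ones. Section~5 lists what remains open.

\section{Existing optimality conditions}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,\delta)$ for a closed ball, $e_j$ for a coordinate vector and $\mathbb I$ for the identity matrix. The problem under study is
\begin{equation}
\underset{x\in\R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad h(x)=0,\quad g(x)\le0,
\tag{NLP}\label{NLP}
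\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^p$ and $g:\R^n\to\R^m$ are of class $C^2$. Its feasible set is $\F$, its Lagrangian is $L(x,\mu,\omega):=f(x)+\mu^\top h(x)+\omega^\top g(x)$, and $A(x):=\{i\mid g_i(x)=0\}$.

Fix $\bar x\in\F$. For $J\subseteq A(\bar x)$ and $y\in\R^n$, let
\begin{align*}
S_J(y)&:=\{d\mid \nabla h_j(y)^\top d=0\text{ for all }j,\ \ \nabla g_i(y)^\top d=0\text{ for }i\in A(\bar x)\setminus J\},\\
C_J(y)&:=\{d\in S_J(y)\mid \nabla g_i(y)^\top d\le0\text{ for }i\in J\}.
\end{align*}
Both sets increase with $J$, and $S_\emptyset(y)\subseteq C_J(y)\subseteq S_J(y)$.

\begin{definition}
An \emph{AKKT sequence} for $\bar x$ is a sequence $(x^k,\mu^k,\omega^k)\in\R^n\times\R^p\times\R^m_+$ such that
\[
x^k\to\bar x,\qquad \nabla_xL(x^k,\mu^k,\omega^k)\to0,\qquad \omega_i^k\to0\ \text{ for }i\notin A(\bar x).
\]
Put $H_k:=\nabla^2_{xx}L(x^k,\mu^k,\omega^k)$. The sequence \emph{passes the curvature test} on sets $K_k\subseteq\R^n$ if there are $\varepsilon_k\to0$ such that
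\[
d^\top H_kd\ge-\varepsilon_k\|d\|^2\qquad\text{for all }d\in K_k .
\]
\end{definition}

This agrees with the definitions in~\cite{LYFY}. Indeed, since $x^k\to\bar x\in\F$, the feasibility residuals tend to zero, and our condition on $\omega^k$ is equivalent to $\min\{\omega^k,-g(x^k)\}\to0$. All residuals can then be bounded by one decreasing null sequence.

\begin{definition}
Let $Z_k:=\{i\in A(\bar x)\mid\omega_i^k=0\}$. An AKKT sequence is an \emph{AKKT2}, a \emph{$\tilde C$-SAKKT2} or an \emph{$\tilde S$-SAKKT2 sequence} if it passes the curvature test on $S_\emptyset(x^k)$, on $C_{Z_k}(x^k)$ or on $S_{Z_k}(x^k)$, respectively. The point $\bar x$ satisfies the corresponding condition if such a sequence exists.
\end{definition}

\begin{proposition}[{\cite{AHRS,Haeser}; see also \cite[Theorem 3.4]{LYFY}}]\label{prop:AKKT2}
Every local minimizer of \eqref{NLP} has an AKKT2 sequence.
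\end{proposition}

The \emph{error bound} holds at $\bar x$ if, for some $c>0$ and all $x$ near $\bar x$,
\[
\operatorname{dist}(x,\F)\le c\,\big(\|h(x)\|+\|\max\{0,g(x)\}\|\big).
\]
It is implied by MFCQ~\cite{Robinson}. For convex inequality constraints, MFCQ is in turn implied by Slater's condition. \emph{Quadratic growth} at $\bar x$ means that $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for some $c>0$ and all feasible $x$ near $\bar x$.

\section{Releasing weakly active constraints}

We begin with the fact that small changes in the multipliers are harmless.

\begin{lemma}\label{lem:null}
Let $(x^k,\mu^k,\omega^k)$ be an AKKT sequence that passes the curvature test on sets $K_k$. If $\hat\omega^k\ge0$ and $\hat\omega^k-\omega^k\to0$, then $(x^k,\mu^k,\hat\omega^k)$ is an AKKT sequence that passes the test on the same sets.
\end{lemma}

\begin{proof}
The sequences $\nabla g_i(x^k)$ and $\nabla^2g_i(x^k)$ are bounded, so the gradient and the Hessian of the Lagrangian change by $o(1)$.
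\end{proof}

\begin{proposition}\label{prop:equiv}
AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 hold at exactly the same points.
\end{proposition}

\begin{proof}
In view of $S_\emptyset\subseteq C_{Z_k}\subseteq S_{Z_k}$, it suffices to derive $\tilde S$-SAKKT2 from AKKT2. Add $1/k$ to every component of $\omega^k$ in an AKKT2 sequence. Then $Z_k=\emptyset$, and Lemma~\ref{lem:null} applies.
\end{proof}

Thus Example~3.3 of~\cite{LYFY} separates the two strong conditions for one particular sequence, but not as properties of a point. The following notion is not affected by such perturbations.

\begin{definition}
An index $i\in A(\bar x)$ is \emph{weakly active} if $\omega_i^k\to0$ along every AKKT sequence for $\bar x$. The set of these indices is $W(\bar x)$. A set $J\subseteq W(\bar x)$ is \emph{releasable} if some AKKT sequence passes the curvature test on $C_J(x^k)$.
\end{definition}

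Subsets of releasable sets are releasable. A set $J\subseteq W(\bar x)$ is releasable if and only if some $\tilde C$-SAKKT2 sequence has $J\subseteq Z_k$ for all $k$. Sufficiency follows from $C_J\subseteq C_{Z_k}$. For necessity, use Lemma~\ref{lem:null} to set the multipliers in $J$ to zero and to add $1/k$ to the others.

A Lagrange multiplier gives a constant AKKT sequence, so it vanishes on $W(\bar x)$. Under MFCQ, AKKT multipliers are bounded and accumulate at Lagrange multipliers. In that case $W(\bar x)$ is the usual set of active indices on which all Lagrange multipliers vanish, and at a KKT point $C_{W(\bar x)}(\bar x)$ is the critical cone.

To release $J$, we look for nearby minimizers of perturbed objectives at which the constraints in $J$ are inactive.

\begin{lemma}\label{lem:diag}
Let $J\subseteq A(\bar x)$ and $y^k\to\bar x$. Suppose that, for all large $k$, the point $y^k$ is a local minimizer of $f+\varphi_k$ on $\F$, where $\varphi_k\in C^2$, and that $g_i(y^k)<0$ for $i\in J$. If $\nabla\varphi_k(y^k)\to0$, then there is an AKKT sequence for $\bar x$ such that, for all large $k$,
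\begin{equation}\label{eq:diag}
d^\top\big(H_k+\nabla^2\varphi_k(y^k)\big)d\ge-\tfrac1k\|d\|^2\qquad\text{for all }d\in S_J(x^k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$ so large that $A(y^k)\subseteq A(\bar x)\setminus J$. Proposition~\ref{prop:AKKT2} gives an AKKT2 sequence for the objective $f+\varphi_k$ at $y^k$. By Lemma~\ref{lem:null}, we may assume that its inequality multipliers vanish outside $A(y^k)$. Let $(x^k,\mu^k,\omega^k)$ be a sufficiently late term of this sequence. By continuity of $\nabla\varphi_k$ and $\nabla^2\varphi_k$, we then have
\[
\|x^k-y^k\|\le\tfrac1k,\qquad\|\nabla_xL(x^k,\mu^k,\omega^k)+\nabla\varphi_k(y^k)\|\le\tfrac1k,
\]
and the inequality in \eqref{eq:diag} holds whenever $d$ is orthogonal to all $\nabla h_j(x^k)$ and to $\nabla g_i(x^k)$ for $i\in A(y^k)$. Every $d\in S_J(x^k)$ has this property.
\end{proof}

\begin{theorem}\label{thm:one}
Let $\bar x$ be a local minimizer of \eqref{NLP} and let $i\in W(\bar x)$. Then some AKKT sequence passes the curvature test on $S_{\{i\}}(x^k)$. In particular, $\{i\}$ is releasable.
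\end{theorem}

\begin{proof}
Choose $\delta>0$ with $f\ge f(\bar x)$ on $\F\cap\B(\bar x,\delta)$. Let $y^k$ minimize $f+\varphi_k$ on this compact set, where
\[
\varphi_k(x):=\|x-\bar x\|^4+\tfrac1k\,g_i(x).
\]
Comparison with $\bar x$ gives $\|y^k-\bar x\|^4\le-g_i(y^k)/k$. Hence $y^k\to\bar x$, and $y^k$ is a local minimizer on $\F$ for large $k$.

Suppose that $g_i(y^k)=0$ for some $k$. Then $y^k=\bar x$, so $\bar x$ has an AKKT sequence for the objective $f+\varphi_k$. Adding the constant $1/k$ to its $i$th inequality multiplier gives an AKKT sequence for $f$ along which that multiplier does not tend to zero. This contradicts $i\in W(\bar x)$.

Thus $g_i(y^k)<0$ for all $k$. Since $\nabla\varphi_k(y^k)\to0$ and $\nabla^2\varphi_k(y^k)\to0$, Lemma~\ref{lem:diag} gives the result.
\end{proof}

A linear perturbation need not make two constraints inactive at once. For that purpose we compare the objective with the product of the two constraint functions. The argument gives partial information on larger sets as well.

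\begin{theorem}\label{thm:two}
Let $\bar x$ be a local minimizer of \eqref{NLP} at which the error bound holds. Let $J\subseteq W(\bar x)$ with $\ell:=|J|\ge2$. Then there are numbers $a_i>0$ for $i\in J$, an AKKT sequence, a bounded sequence $\kappa_k\ge0$ and $\varepsilon_k\to0$ such that
\begin{equation}\label{eq:lorentz}
d^\top H_kd\ge2\kappa_k\,q\big((\nabla g_i(x^k)^\top d)_{i\in J}\big)-\varepsilon_k\|d\|^2\qquad\text{for all }d\in S_J(x^k),
\end{equation}
where
\[
q(t):=\Big(\sum_{i\in J}\frac{t_i}{a_i}\Big)^2-(\ell-1)\sum_{i\in J}\Big(\frac{t_i}{a_i}\Big)^2 .
\]
In particular, every two-element subset of $W(\bar x)$ is releasable.
\end{theorem}

\begin{proof}
Assume $\bar x=0$ and $f(0)=0$. For each $d$ in the linearized cone $C_{A(0)}(0)$, the error bound gives feasible points $sd+O(s^2)$ as $s\searrow0$. Hence the linear program of minimizing $\nabla f(0)^\top d$ over this cone has value zero. Its dual solutions are the Lagrange multipliers, and they vanish on $J$. By the Goldman--Tucker theorem~\cite{GoT}, a solvable linear program has a primal-dual solution in which every inequality with zero multiplier is strict. So there is $\bar d\in C_{A(0)}(0)$ with
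\[
\nabla f(0)^\top\bar d=0,\qquad a_i:=-\nabla g_i(0)^\top\bar d>0\quad(i\in J).
\]

Put $\psi(x):=q\big((g_i(x))_{i\in J}\big)$ and $U:=\{x\in\F\mid\psi(x)>0\}$. Then $\psi(x)=O(\|x\|^2)$. By the Cauchy--Schwarz inequality, $q(t)\le0$ whenever some $t_i=0$. Therefore $g_i<0$ on $U$ for all $i\in J$.

At feasible points $x(s)=s\bar d+O(s^2)$ we have $f(x(s))=O(s^2)$ and $\psi(x(s))=\ell s^2+O(s^3)$. Hence the numbers
\[
\kappa_k:=\liminf_{U\ni x\to0}\frac{f(x)+\|x\|^2/k}{\psi(x)}
\]
are well defined, nonnegative and bounded in $k$.

Fix $k$ and let $G(x):=f(x)+\|x\|^2/k-\kappa_k\psi(x)$. As $x\to0$,
\begin{equation}\label{eq:G}
G(x)\ge\|x\|^2/k\ \text{ on }\F\setminus U,\qquad G(x)\ge-o(\|x\|^2)\ \text{ on }U.
\end{equation}
Let $u^\nu\to0$ be a sequence in $U$ that realizes the lower limit. Then $u^\nu\ne0$ and $G(u^\nu)=o(\|u^\nu\|^2)$. Let $v^\nu$ minimize $G(x)+\|x-u^\nu\|^2/k$ on $\F\cap\B(u^\nu,\|u^\nu\|/2)$, so that
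\[
G(v^\nu)+\|v^\nu-u^\nu\|^2/k\le G(u^\nu)=o(\|u^\nu\|^2).
\]
Together with \eqref{eq:G}, this gives $\|v^\nu-u^\nu\|=o(\|u^\nu\|)$. So $v^\nu$ is interior to the ball for large $\nu$. It also gives $G(v^\nu)<\|v^\nu\|^2/k$ for large $\nu$, and so $v^\nu\in U$.

Choose such a $\nu$ with $\|u^\nu\|\le1/k$, and put
\[
y^k:=v^\nu,\qquad\varphi_k(x):=\tfrac1k\big(\|x\|^2+\|x-u^\nu\|^2\big)-\kappa_k\psi(x).
\]
Since $\nabla\psi(0)=0$ and $\kappa_k$ is bounded, Lemma~\ref{lem:diag} applies. Moreover,
\[
\nabla^2\varphi_k(y^k)=-\kappa_k\nabla^2\psi(0)+o(1),\qquad d^\top\nabla^2\psi(0)d=2q\big((\nabla g_i(0)^\top d)_{i\in J}\big).
\]
As $\nabla g_i(x^k)\to\nabla g_i(0)$, inequality \eqref{eq:diag} yields \eqref{eq:lorentz}.

Finally, if $J=\{i,j\}$, then $q(t)=2t_it_j/(a_ia_j)$. The first term on the right of \eqref{eq:lorentz} is then nonnegative on $C_J(x^k)$.
\end{proof}

The next example shows that each theorem excludes points that the preceding conditions accept.

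\begin{example}\upshape
Consider the constraints $x\ge0$ at $\bar x=0$. For each objective below, all constraints are weakly active.
\begin{itemize}
\item[(a)] Let $f(x)=-x^2$ on $\R$. The maximizer $\bar x$ satisfies $\tilde S$-SAKKT2, with $x^k=0$ and $\omega^k=1/k$. It is even the limit, as $\rho\to\infty$, of the strict local minimizers $-\sqrt{2/\rho}$ of the quartic penalty function $f(x)+\frac\rho4\max\{0,-x\}^4$ used in~\cite{LYFY}. However, $\{1\}$ is not releasable.
\item[(b)] Let $f(x)=-x_1x_2$ on $\R^2$. Then $\{1\}$ and $\{2\}$ are releasable, but $\{1,2\}$ is not.
\item[(c)] Let $f(x)=x_1x_2$ on $\R^2$. Then $\bar x$ is a minimizer, but no sequence passes the test on $S_{\{1,2\}}(x^k)=\R^2$. So for two constraints the cone cannot be replaced by the subspace.
\end{itemize}
\end{example}

\section{Problems in which few constraints can be released}

We now show that Theorems~\ref{thm:one} and~\ref{thm:two} are sharp. In both constructions, the weakly active constraints are the bounds $g_j(x)=-t_j\le0$, $j=1,\dots,\ell$. The direction of negative curvature will always lie in $C_{\{j\}}(x^k)$ for some $j\in J$. Thus no sequence works even if the constraints in $J$ are relaxed only one at a time.

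\subsection{Problems without a constraint qualification}

We use an equality constraint whose nonzero level sets are graphs of functions of $t$ with at most one positive pure second derivative at each point. The building block is the harmonic function $\operatorname{Re}\zeta^\beta$ from the Phragm\'en--Lindel\"of principle for sectors, rotated about its axis. The eigenvalue inequality behind part~(d) of the next lemma says that $-V$ is $2$-plurisubharmonic in the sense of~\cite{HL}.

Fix $\ell\ge2$. Let $\bar e:=(1,\dots,1)/\sqrt\ell$ and $\theta_0:=\arccos(1/\sqrt\ell)<\pi/2$. Choose $\beta\in(1,2)$ with $\beta\theta_0<\pi/2$. For $(t,s)\in\R^\ell\times\R$, put
\[
\xi:=\bar e^\top t,\qquad r:=\sqrt{\|t\|^2-\xi^2+s^2},\qquad V(t,s):=\operatorname{Re}\,(\xi+\mathrm ir)^\beta=R^\beta\cos\beta\theta .
\]
Here $R=\|(t,s)\|$ and $\theta\in[0,\pi]$ are the modulus and the argument of $\xi+\mathrm ir$. Subscripts $i$, $j$ and $s$ on $V$ denote derivatives in $t_i$, $t_j$ and $s$.

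\begin{lemma}\label{lem:V}
The function $V$ has the following properties.
\begin{itemize}
\item[(a)] It is Lipschitz on $\B(0,\delta)$ with constant $\beta\delta^{\beta-1}$, for every $\delta>0$.
\item[(b)] It is $C^\infty$ where $s\ne0$. On bounded parts of this set, each derivative is bounded by a constant times a power of $1/|s|$.
\item[(c)] $V(t,0)\ge\cos(\beta\theta_0)\|t\|^\beta$ for $t\ge0$.
\item[(d)] $V_{ii}+V_{jj}\le0$ whenever $s\ne0$ and $i\ne j$.
\end{itemize}
\end{lemma}

\begin{proof}
The number $r$ is the distance from $(t,s)$ to the line spanned by $(\bar e,0)$. So $(t,s)\mapsto\xi+\mathrm ir$ is a $1$-Lipschitz map from $\B(0,\delta)$ to the upper half-disc of radius $\delta$. There the derivative of $\zeta^\beta$ has modulus at most $\beta\delta^{\beta-1}$, which proves~(a). Part~(b) follows from the chain rule and $R\ge r\ge|s|$. If $t\ge0$ and $s=0$, then $\xi\ge\|t\|/\sqrt\ell$. Hence $\theta\le\theta_0$, which proves~(c).

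For~(d), let $F(\xi,r):=\operatorname{Re}(\xi+\mathrm ir)^\beta$ and $\alpha:=\beta(\beta-1)R^{\beta-2}$. By rotational symmetry, the eigenvalues of $\nabla^2V$ are those of $\nabla^2F$, namely $\pm\alpha$, together with $\ell-1$ copies of
\[
\frac1r\frac{\partial F}{\partial r}=-\beta R^{\beta-2}\,\frac{\sin((\beta-1)\theta)}{\sin\theta}\le-\alpha .
\]
The inequality uses the concavity of the sine on $[0,\pi]$. Hence $\nabla^2V\preceq\alpha(2uu^\top-\mathbb I)$ for a unit vector $u$, and $V_{ii}+V_{jj}\le2\alpha(u_i^2+u_j^2-1)\le0$.
\end{proof}

Fix $\delta>0$ with $\beta\delta^{\beta-1}\le1/2$, and let $\Omega:=\{(t,z)\in\R^\ell\times\R\mid\|t\|<\delta/4,\ |z|<\delta/8\}$. For $(t,z)\in\Omega$, the function $s\mapsto s+V(t,s)$ has difference quotients in $[1/2,3/2]$ on $[-\delta/2,\delta/2]$, and $|V|\le3\delta/8$ there. So the equation
\[
z=s+V(t,s)
\]
has a unique solution $s=c(t,z)$ in $(-\delta/2,\delta/2)$. The function $c$ is Lipschitz, and it vanishes exactly where $z=V(t,0)$. Where $c\ne0$, the implicit function theorem shows that $c$ is $C^\infty$, with
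\begin{equation}\label{eq:gradc}
\nabla c=\frac{(-\nabla_tV(t,c),\,1)}{1+V_s(t,c)} .
\end{equation}
By induction and Lemma~\ref{lem:V}(b), each derivative of $c$ is bounded by a constant times a power of $1/|c|$.

Define $h:=\exp(-1/c^2)$ where $c\ne0$, and $h:=0$ where $c=0$. On $\{c\ne0\}$, every derivative of $h$ is $O(c^2)$. Since $c$ is Lipschitz, the extension of such a derivative by zero is differentiable at the points of $\{c=0\}$, with zero gradient. Thus $h\in C^\infty(\Omega)$ and $\nabla h=0$ on $\{c=0\}$. We multiply $h$ by a smooth cutoff supported in $\Omega$ and equal to one near the origin. This gives a function in $C^\infty(\R^{\ell+1})$, still denoted by $h$.

\begin{theorem}\label{thm:noCQ}
For every $\ell\ge2$, the origin is a local minimizer with quadratic growth of the $C^\infty$ problem
\[
\underset{(t,z)\in\R^\ell\times\R}{\mathrm{minimize}}\ \ z-\|t\|^2\qquad\mathrm{subject\ to}\quad h(t,z)=0,\quad t\ge0 .
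\]
All $\ell$ inequalities are weakly active there, and no two of them form a releasable set.
\end{theorem}

\begin{proof}
A feasible point near the origin has $z=V(t,0)$. Hence $|z|\le\|t\|/2$, and the objective is at least $\cos(\beta\theta_0)\|t\|^\beta-\|t\|^2$. Since $\beta<2$, quadratic growth follows.

Take any AKKT sequence. Write $x^k=(t^k,z^k)$, $s_k:=c(x^k)$ and $\pi_k:=-\mu^k\,\partial_zh(x^k)$. Stationarity in $z$ says that $\pi_k\to1$. For large $k$ we therefore have $\pi_k>0$ and $\nabla h(x^k)\ne0$, and so $s_k\ne0$. By \eqref{eq:gradc}, stationarity in $t$ reads
\[
-2t^k+\pi_k\nabla_tV(t^k,s_k)-\omega^k\to0 .
\]
Lemma~\ref{lem:V}(a) gives $\nabla_tV(t^k,s_k)\to0$. Hence $\omega^k\to0$, and all inequalities are weakly active.

For each $j$, the function $h$ is constant along the curve
\[
\tau\mapsto\big(t^k+\tau e_j,\ s_k+V(t^k+\tau e_j,s_k)\big),
\]
which passes through $x^k$ at $\tau=0$ with velocity $d^j:=(e_j,V_j(t^k,s_k))$. Differentiating once shows that $d^j\in C_{\{j\}}(x^k)$. Differentiating twice gives $(d^j)^\top\nabla^2h(x^k)d^j=-\partial_zh(x^k)V_{jj}(t^k,s_k)$. Consequently,
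\[
(d^j)^\top H_kd^j=-2+\pi_kV_{jj}(t^k,s_k),\qquad\|d^j\|^2\le\tfrac54 .
\]
Let $i\ne j$. By Lemma~\ref{lem:V}(d), for each large $k$ one of $d^i$ and $d^j$ satisfies $d^\top H_kd\le-2\le-\|d\|^2$. Both vectors lie in $C_{\{i,j\}}(x^k)$, so the curvature test on these cones fails.
\end{proof}

The inequalities of this problem are linear. It therefore satisfies the constant rank assumption on the inequality gradients used in~\cite{FHS}; see~\cite[Assumption~2.9]{LYFY}.

\subsection{Problems with convex quadratic constraints and a Slater point}

By Theorem~\ref{thm:two}, no example under MFCQ can obstruct a pair, so a different mechanism is needed. We use convex quadratic constraints whose gradients coincide at the solution. At a nearby point their gradients differ, which removes some directions from the test cone. We arrange that the indices in $J$ compete for the benefit of this removal.

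Let $\Sigma\subseteq\{-1,1\}^\ell$, and let $w_{\sigma j}>0$ be weights with $\sum_{\sigma\in\Sigma}w_{\sigma j}=1$ for each $j=1,\dots,\ell$. For an array $y=(y_{\sigma l})\in\R^{\Sigma\times\ell}$, put
\[
P_i(y):=\sum_{\sigma\in\Sigma}\ \sum_{l:\,\sigma_l=\sigma_i}y_{\sigma l}^2,\qquad b_j(y):=\sum_{\sigma\in\Sigma}\sqrt{w_{\sigma j}}\;y_{\sigma j}.
\]
With $\gamma:=51/50$, consider the following problem in $x=(t,y,z)$:
\begin{equation}\label{eq:QP}
\begin{aligned}
&\text{minimize}&&z-2\sum_{j=1}^\ell t_jb_j(y)+\gamma\Big(\sum_{j=1}^\ell t_j\Big)^2\\
&\text{subject to}&&t\ge0,\qquad P_i(y)-z\le0\quad(i=1,\dots,\ell).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:basic}
Problem \eqref{eq:QP} has convex constraints and a Slater point. The origin is its unique global minimizer, and quadratic growth holds there. The weakly active constraints at the origin are exactly the $\ell$ bounds $t_j\ge0$.
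\end{lemma}

\begin{proof}
The point with $t=(1,\dots,1)$, $y=0$ and $z=1$ is strictly feasible. At any feasible point, the Cauchy--Schwarz inequality gives
\[
b_j(y)^2\le\sum_\sigma y_{\sigma j}^2\le P_j(y)\le z .
\]
With $\tau:=\sum_jt_j$, the objective is therefore at least $z-2\tau\sqrt z+\gamma\tau^2$. Since $\gamma>1$, this is at least a positive multiple of $z+\tau^2$. As $\|t\|\le\tau$ and $\|y\|^2\le\ell z$, the claims about the origin follow.

Denote by $\omega^k$ and $\lambda^k$ the multipliers of the bounds and of the quadratic constraints along an AKKT sequence. Stationarity in $t$ and in $z$ gives
\begin{equation}\label{eq:mult}
\omega^k\to0,\qquad\sum_i\lambda_i^k\to1 .
\end{equation}
So the bounds are weakly active. The other constraints are not, because $(\omega,\lambda)=(0,e_i)$ is a Lagrange multiplier for every $i$.
\end{proof}

Let $\Delta:=\{\lambda\in\R^\ell\mid\lambda>0,\ \sum_i\lambda_i=1\}$. For $\lambda\in\Delta$ and a nonempty set $J\subseteq\{1,\dots,\ell\}$, define
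\[
\Lambda_{\sigma j}:=\sum_{i:\,\sigma_i=\sigma_j}\lambda_i,\qquad N_{\sigma j}:=\frac{w_{\sigma j}}{\Lambda_{\sigma j}},\qquad
\Phi_J(\lambda):=\sum_{\sigma\in\Sigma}\Big(\sum_{j\in J}N_{\sigma j}-\max_{j\in J}N_{\sigma j}\Big).
\]
The next lemma reduces the analysis of all sequences to an inequality for $\Phi_J$.

\begin{lemma}\label{lem:key}
If $\Phi_J(\lambda)\ge\frac{17}{16}|J|$ for all $\lambda\in\Delta$, then the bounds indexed by $J$ do not form a releasable set at the origin of \eqref{eq:QP}.
\end{lemma}

\begin{proof}
Take any AKKT sequence, and fix $k$ so large that $\|x^k\|\le1$ and $\sum_i\lambda_i^k\le101/100$; see \eqref{eq:mult}. Write $y$ for the $y$-component of $x^k$. Define $\lambda\in\Delta$ by
\[
\gamma\lambda_i:=\lambda_i^k+\frac1\ell\Big(\gamma-\sum_l\lambda_l^k\Big).
\]
Then $\lambda_i^k\le\gamma\lambda_i$ and $\lambda_i\ge1/(102\,\ell)$.

For each $\sigma$, choose a unit vector $u^\sigma\in\R^\ell$ such that $(\sigma_ly_{\sigma l}/\sqrt{\Lambda_{\sigma l}})_{l=1}^\ell$ is a multiple of $u^\sigma$. Put
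\[
E_j:=\sum_\sigma N_{\sigma j}\big(1-(u_j^\sigma)^2\big).
\]
Since $\sum_{j\in J}(u_j^\sigma)^2\le1$, we have $\sum_{j\in J}E_j\ge\Phi_J(\lambda)$. Fix $j\in J$ with $E_j\ge17/16$, and define
\[
v_{\sigma l}:=\sqrt{N_{\sigma j}/\Lambda_{\sigma l}}\;\big(e_j-u_j^\sigma u^\sigma\big)_l,\qquad d:=(\gamma e_j,\ v,\ y^\top v).
\]
The vector $e_j-u_j^\sigma u^\sigma$ is orthogonal to $u^\sigma$. Its squared norm and its $j$th entry both equal $1-(u^\sigma_j)^2$. Hence
\[
\sum_l\sigma_ly_{\sigma l}v_{\sigma l}=0\ \text{ for all }\sigma,\qquad b_j(v)=E_j,\qquad\sum_i\lambda_iP_i(v)=\sum_{\sigma,l}\Lambda_{\sigma l}v_{\sigma l}^2=E_j .
\]
From $P_i(y)=\frac12\sum_{\sigma,l}(1+\sigma_i\sigma_l)y_{\sigma l}^2$ we obtain, for every $i$,
\[
\nabla P_i(y)^\top v=y^\top v+\sum_\sigma\sigma_i\sum_l\sigma_ly_{\sigma l}v_{\sigma l}=y^\top v .
\]
So $d$ is orthogonal to the gradients at $x^k$ of all the quadratic constraints, and $d\in C_{\{j\}}(x^k)\subseteq C_J(x^k)$. Moreover,
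\[
\tfrac12\,d^\top H_kd=\gamma^3-2\gamma b_j(v)+\sum_i\lambda_i^kP_i(v)\le\gamma(\gamma^2-E_j)<-\tfrac1{50}.
\]
Finally, $\Lambda_{\sigma l}\ge\lambda_l\ge1/(102\,\ell)$ gives $|v_{\sigma l}|\le102\,\ell$. Thus $\|d\|$ is bounded independently of $k$, and the curvature test on $C_J(x^k)$ fails.
\end{proof}

\begin{theorem}\label{thm:Slater}
There are problems with a quadratic objective, linear and convex quadratic inequality constraints, a Slater point, and a unique global minimizer $\bar x$ with quadratic growth, that have the following properties.
\begin{itemize}
\item[(a)] One such problem has $13$ variables, $6$ constraints and $|W(\bar x)|=3$, and $W(\bar x)$ is not releasable.
\item[(b)] For every $\ell\ge4$, one such problem has $|W(\bar x)|=\ell$, and no four-element subset of $W(\bar x)$ is releasable.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:key}, it remains to choose $\Sigma$ and $w$ and to bound $\Phi_J$.

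(a) Let $\ell=3$ and $J=\{1,2,3\}$. Let $\Sigma=\{\sigma^1,\sigma^2,\sigma^3\}$, where $\sigma^i$ equals $1$ in position $i$ and $-1$ elsewhere. Put $w_{\sigma^ij}:=1/5$ if $j=i$, and $w_{\sigma^ij}:=2/5$ otherwise. The three numbers $5N_{\sigma^ij}$ are $1/\lambda_i$, $2/(1-\lambda_i)$ and $2/(1-\lambda_i)$. Hence
\[
5\Phi_J(\lambda)=\sum_{i=1}^3\min\Big\{\frac4{1-\lambda_i},\ \frac1{\lambda_i}+\frac2{1-\lambda_i}\Big\}.
\]
For $0<s<1$ we have
\[
\frac4{1-s}\ge4+4s,\qquad\frac1s+\frac2{1-s}\ge4(1-s)+8s=4+4s,
\]
where the second estimate uses $4s(1-s)\le1$. Thus $5\Phi_J(\lambda)\ge16$, and $\Phi_J(\lambda)/|J|\ge16/15>17/16$.

(b) Let $\Sigma=\{-1,1\}^\ell$ and $w_{\sigma j}:=2^{-\ell}$, and let $|J|=4$. Take $\sigma$ uniformly at random. Then $\Phi_J(\lambda)$ is the expectation of the sum $X$ of the three smallest numbers among $1/\Lambda_{\sigma j}$, $j\in J$. We distinguish how the two sign classes of $\sigma$ split $J$.

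With probability $1/8$, the set $J$ lies in one class. Then $X\ge3$.

With probability $3/8$, it is split into two pairs. If the classes have $\lambda$-weights $s$ and $1-s$, then $X\ge1/s+1/(1-s)+1\ge5$.

With probability $1/2$, one class contains exactly three elements of $J$. Let $s\in(0,1)$ be the $\lambda$-weight of that class. Then
\[
X=\min\Big\{\frac3s,\ \frac2s+\frac1{1-s}\Big\}\ge8-\frac{16}3s .
\]
Indeed, $3/s+16s/3\ge8$, and $1/(1-s)\ge1+s$ gives
\[
\frac2s+\frac1{1-s}+\frac{16}3s\ge1+\frac2s+\frac{19}3s\ge1+2\sqrt{38/3}>8 .
\]
Conditionally on this type of split, an index in $J$ belongs to that class with probability $3/4$, and any other index with probability $1/2$. So the conditional mean of $s$ is at most $3/4$, and that of $X$ is at least $4$.

Altogether, $\Phi_J(\lambda)\ge\frac38+\frac{15}8+2=\frac{17}{16}|J|$.
\end{proof}

We close the section with two consequences for the conditions of~\cite{FHS,LYFY}.

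\begin{corollary}
Consider any $\tilde C$-SAKKT2 or $\tilde S$-SAKKT2 sequence for the minimizer in Theorem~\ref{thm:noCQ}, Theorem~\ref{thm:Slater}(a) or Theorem~\ref{thm:Slater}(b). For all large $k$, the number of weakly active constraints with $\omega_i^k=0$ is at most one, two or three, respectively.
\end{corollary}

\begin{proof}
Otherwise a fixed set $J\subseteq W(\bar x)$ of larger size satisfies $J\subseteq Z_k$ along a subsequence. That subsequence passes the curvature test on $C_J(x^k)$, so $J$ is releasable.
\end{proof}

Say that $\bar x$ satisfies \emph{limiting SAKKT2} if some AKKT sequence passes the curvature test on $C_J(x^k)$ with $J=\{i\in A(\bar x)\mid\omega_i^k\to0\}$. This is the obvious way to make $\tilde C$-SAKKT2 immune to the perturbation in Proposition~\ref{prop:equiv}.

\begin{corollary}\label{cor:limit}
Suppose that the gradients of the equalities and of the active inequalities are linearly independent at $\bar x$. Then limiting SAKKT2 holds if and only if $\bar x$ is a KKT point at which the Hessian of the Lagrangian is nonnegative on the critical cone. However, limiting SAKKT2 can fail at a global minimizer that satisfies MFCQ and quadratic growth.
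\end{corollary}

\begin{proof}
Under linear independence, AKKT multipliers converge to the unique Lagrange multiplier, so $C_J(\bar x)$ is the critical cone. Each $d\in C_J(\bar x)$ is a limit of vectors $d^k$ whose products with the above gradients at $x^k$ equal those of $d$ at $\bar x$. Then $d^k\in C_J(x^k)$, and we may pass to the limit in the curvature test. For the converse, use a constant sequence.

In general, $J\supseteq W(\bar x)$, so limiting SAKKT2 implies that $W(\bar x)$ is releasable. It therefore fails in Theorem~\ref{thm:Slater}(a).
\end{proof}

\section{Conclusion}

At a local minimizer, a second-order sequential condition can require the release of any one weakly active constraint. Under an error bound, it can require the release of any two. Neither number can be raised, and the second cannot be raised even under Slater's condition and quadratic growth. The obstruction lies in the problems themselves, so no choice of penalty function or multiplier update avoids it.

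Three questions remain open. First, under MFCQ and with sufficiently many weakly active constraints, is there always \emph{some} releasable triple? Our results show that the best guaranteed size of a freely chosen set is two or three. Second, the function $h$ in Theorem~\ref{thm:noCQ} is not analytic, and we do not know whether a polynomial example exists. Third, Theorems~\ref{thm:one} and~\ref{thm:two} are existence statements, and it would be useful to have a practical method that generates their sequences.

\end{document}
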